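# A Conditional Star-Forest Dichotomy and Tight Accuracy Bounds for Specific-Shape Scan Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-map (Wu et al. 2019) seeks an anomalous copy of a query shape by repeatedly calling a linear subgraph matching oracle. It aims at near-linear time and geometric convergence, and it is run on the Kulldorff and expectation-based Poisson scan statistics. We determine when these aims are attainable, for a fixed shape in a graph of size $N$ with polynomially bounded positive integer attributes.

Under the Triangle hypothesis, either statistic can be maximized within a factor $1-\varepsilon$ in time $N\,\mathrm{polylog}(N/\varepsilon)$ if and only if the shape is a star forest. For every forest, time $N\varepsilon^{-1/2}\,\mathrm{polylog}(N/\varepsilon)$ suffices. Over explicit polynomial ranges of $\varepsilon$, the exponent $1/2$ is optimal in two senses. It is optimal for all algorithms on every forest that is not a union of caterpillars, under the 3-uniform hyperclique hypothesis. It is optimal for combinatorial algorithms on every forest that is not a star forest, under the Boolean matrix multiplication hypothesis. Unconditionally, for every shape with an edge, a method that sees the graph only through the matching oracle needs $\Omega(\varepsilon^{-1/2})$ calls.

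## Introduction

An analyst who expects an attack to look like a star, or a chain of stars, can ask for the most anomalous subgraph of that shape. Let $\mathbb G=(V,E)$ have $n$ vertices and size $N=|V|+|E|$. Let $\mathbb Q$ be a fixed shape with $s<n$ vertices, and let $\mathcal M(\mathbb Q)$ be the family of vertex sets of its copies in $\mathbb G$. Copies need not be induced, and vertices have no types.

Each vertex has an observed count $c_v$ and an expected count $d_v$, which are positive integers at most $W=N^{O(1)}$. For a set $S$ write $C=c(S)$ and $B=d(S)$. Let $C_0,B_0$ be the totals over $V$, and put $\kappa=C_0/B_0$. With $f(C,B)=C\ln(C/B)-C+B$, the expectation-based Poisson score (Neill 2009) and Kulldorff's score (Kulldorff 1997) are

$$F_{EBP}(S)=f(C,B),\qquad F_{KULL}(S)=f(C,\kappa B)+f\big(C_0-C,\ \kappa(B_0-B)\big).$$

Both are nonnegative and convex in $(C,B)$. They are the negatives of the scan costs in Wu et al. (2019), the second normalized as a log-likelihood ratio. Below, $F$ is either score. The problem $\mathrm{Scan}(\mathbb Q,\varepsilon)$ is to report that no copy exists, or to

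$$\text{find } S\in\mathcal M(\mathbb Q)\quad\text{with}\quad F(S)\ge(1-\varepsilon)\max_{S'\in\mathcal M(\mathbb Q)}F(S').\tag{1}$$

Query-map reduces nonlinear costs to logarithmically many calls to the oracle

$$\mathcal P(\mathbf w)\in\arg\max_{S\in\mathcal M(\mathbb Q)}\ \sum_{v\in S}w_v .\tag{2}$$

All copies have $s$ vertices, so allowing negative weights changes nothing. For forests, one call takes $O(N\log N)$ time. However, the analysis of Query-map assumes weak restricted strong convexity, which the two scan costs fail because they are concave. Could a better relaxation, or a different algorithm, deliver the same speed for them?

**Related work.** Without a shape constraint, both scores are maximized by sorting (Neill 2012). Zhang et al. (2021) study them with a query graph. Maximizing a convex function of two sums through a planar hull is classical (Hassin and Tamir 1989). Agarwal, Phillips, and Venkatasubramanian (2006) replace a scan statistic by linear functions, and Matheny and Phillips (2018) use $O(\varepsilon^{-1/2})$ of them for additive error. Our upper bounds combine these ideas with color coding (Alon, Yuster, and Zwick 1995).

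The lower bounds are the main contribution. Conditional hardness is known for detecting non-bipartite patterns (Dalirrooyfard and Vassilevska Williams 2022) and cycles (Abboud et al. 2022), and for typed, edge-weighted cyclic patterns (Bringmann and Gorbachev 2024). These results do not reach forests, which are easy to match. We show that the curvature of the score makes them hard. Testing equality by strict convexity is an old device; compare the squaring trick of Abboud, Lewi, and Williams (2014). Daskalakis, Diakonikolas, and Yannakakis (2016) prove lower bounds for an oracle that optimizes combinations of two fixed objectives. Our oracle accepts arbitrary vertex weights.

Table 1: Time for Problem (1), up to polylogarithmic factors. The hypotheses are in Definition 1, and the ranges of $\varepsilon$ are in Theorems 2 and 3.

| Shape | Upper bound | Lower bound | Hypothesis |
|---|---|---|---|
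| Star forest | $N$ | input size | none |
| Any other forest | $N\varepsilon^{-1/2}$ | superlinear | Triangle |
| Any other forest | $N\varepsilon^{-1/2}$ | matching, for combinatorial algorithms | BMM |
| Forest that is not a union of caterpillars | $N\varepsilon^{-1/2}$ | matching, for all algorithms | Hyperclique |
| Contains a cycle | not studied | superlinear at constant $\varepsilon$ | Triangle |

The contributions are as follows.

- **A dichotomy for all shapes.** Under the Triangle hypothesis, near-linear time with polylogarithmic dependence on accuracy is possible exactly for star forests. Two stars joined at their centers are already hard.
- **The price of accuracy.** The factor $\varepsilon^{-1/2}$ is conditionally optimal, for all algorithms already on a tree with seven vertices.
- **An unconditional limit for Query-map.** No relaxation of the scan statistics can bring its number of iterations below order $\varepsilon^{-1/2}$.

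## Slope-scan algorithm

Each score is an upper envelope of affine functions of $(C,B)$. Algorithm 1 tries a grid of their slopes. For EBP we set $\kappa=1$.

```
Algorithm 1: Slope-scan
1  L = 4 ln(nW);  η = sqrt(ε / (1 + L));
2  for each integer j with exp(−L) ≤ 2^j ≤ 2L do
3      for each multiple μ of η·2^(j−2)/(2 + L) in [−2^j, 2^j] do
4          w = c − exp(μ)·κ·d;
5          record P(w) and P(−w);
6  return the recorded set with the largest score;
```

For a star forest, that is, a disjoint union of stars and isolated vertices, the grid is unnecessary. We can compute the relevant convex hulls of points $(C,B)$ directly.

## Theoretical Analysis

Constants may depend on $\mathbb Q$. Algorithms run on a word RAM and may be randomized, with error probability at most $1/3$. Proofs are in the Appendix.

**Definition 1.** We use three standard hypotheses.

- *Triangle* (Abboud and Vassilevska Williams 2014). For some $\sigma>0$, triangles in graphs of size $N$ cannot be detected in time $O(N^{1+\sigma})$.
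- *BMM* (Vassilevska Williams and Williams 2018). For every $\beta>0$, no combinatorial algorithm detects triangles in $\nu$-vertex graphs in time $O(\nu^{3-\beta})$. As usual, "combinatorial" informally excludes fast matrix multiplication, which our reductions do not use.
- *Hyperclique* (Lincoln, Vassilevska Williams, and Williams 2018). For all $\ell\ge4$ and $\beta>0$, an $\ell$-clique in a $\nu$-vertex 3-uniform hypergraph cannot be detected in time $O(\nu^{\ell-\beta})$.

**Theorem 1. *Upper Bounds.***

(a) *If $\mathbb Q$ is a star forest, then in time $O(N\log^2N)$ one can list $O(N\log N)$ copies that include an exact maximizer. Hence Problem (1) takes time $N\,\mathrm{polylog}(N/\varepsilon)$.*

(b) *For every $\mathbb Q$ and $0<\varepsilon<1$, Algorithm 1 solves Problem (1) with $O(\varepsilon^{-1/2}\log^{5/2}(nW))$ oracle calls. For a forest it takes time $N\varepsilon^{-1/2}\,\mathrm{polylog}(N/\varepsilon)$.*

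**Theorem 2. *Star-Forest Dichotomy.*** *Assume the Triangle hypothesis, and let $0<\sigma'<\sigma$. If $\mathbb Q$ is not a star forest, then $\mathrm{Scan}(\mathbb Q,N^{-3})$ cannot be solved in time $O(N^{1+\sigma'})$. If $\mathbb Q$ contains a cycle, this already holds for a constant $\varepsilon>0$.*

A *$k$-spider* consists of $k$ paths of length two that share one end. A forest contains a 3-spider exactly when it is not a union of caterpillars.

**Theorem 3. *Optimal Dependence on Accuracy.*** *Let $\mathbb Q$ be a forest and $\beta>0$. In each case below, $\mathrm{Scan}(\mathbb Q,N^{-\gamma})$ cannot be solved in time $O(N^{1+\gamma/2-\beta})$.*

(a) *$\mathbb Q$ is not a star forest, $0<\gamma\le1$, the algorithm is combinatorial, and the BMM hypothesis holds.*

(b) *$\mathbb Q$ contains an $\binom r2$-spider for some $r\ge3$, $0<\gamma\le2-4/r$, and the Hyperclique hypothesis holds.*

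Taking the largest $\gamma$ in (b) gives the following.

**Corollary 3.1. *Exact Scanning.*** *Under the Hyperclique hypothesis, exact maximization over copies of the $\binom r2$-spider, $r\ge3$, needs time $N^{2-2/r-o(1)}$.*

Thus trees of depth two, on which a linear cost takes $O(N\log N)$ time, can require nearly quadratic time for a scan statistic.

**Theorem 4. *Oracle Complexity.*** *Let $\mathbb Q$ have an edge and let $\varepsilon>0$ be small. There is a set of $O(\varepsilon^{-1/2})$ vertices, with attributes at most $\varepsilon^{-O(1)}$, such that the following holds. An algorithm that sees the edges only through $\mathcal P$, and solves Problem (1) for every edge set and every way of breaking ties in (2), makes $\Omega(\varepsilon^{-1/2})$ calls in the worst case.*

## Application to Query-map and to Several Attributes

Query-map reads the edges only in its two projection steps. Theorem 4 therefore applies to it with any cost function computed from the attributes, any starting point and any stopping rule. It needs $\Omega(\varepsilon^{-1/2})$ iterations to guarantee (1). This does not contradict the convergence statement of Wu et al. (2019), which assumes restricted convexity and has an error floor. It shows that no repair extends geometric convergence to the scan scores. For stars, Theorem 1(a) escapes the bound by reading the graph directly.

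Each additional data stream costs another factor $\varepsilon^{-1/2}$.

**Corollary 4.1. *Several Streams.*** *Fix $p$, and let the score be $\sum_{i=1}^p f(c^i(S),d^i(S))$. Then $\varepsilon^{-p/2}\,\mathrm{polylog}(nW)$ oracle calls suffice. For every shape with an edge, $\Omega(\varepsilon^{-p/2})$ calls are necessary in the model of Theorem 4. Theorem 3 holds with accuracy $N^{-\gamma/p}$ in place of $N^{-\gamma}$.*

## Conclusion

Under the stated hypotheses, the speed that Query-map aims for is attainable for scan statistics exactly on star forests. On other forests, trying about $\varepsilon^{-1/2}$ linear costs is optimal in the ranges of Theorem 3. One case remains open: for caterpillars, our tight time bound covers only combinatorial algorithms.

## Appendix

### A1. Proof of Theorem 1

We use perfect hash families (Naor, Schulman, and Srinivasan 1995) in the following form. For fixed $s$, one can construct in $O(n\log n)$ time $O(\log n)$ colorings $\chi:V\to V_{\mathbb Q}$ such that every embedding $\psi$ of $\mathbb Q$ satisfies $\chi\circ\psi=\mathrm{id}$ for one of them. For a forest, dynamic programming finds the heaviest embedding respecting $\chi$ in $O(N)$ time. This implements (2).

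*Proof of (a).* Fix $\chi$ and put $z_v=(c_v,d_v)$. Consider a star with center $t$ and leaves $t_1,\dots,t_j$. The points $(C,B)$ of its embeddings that respect $\chi$ form the set

$$\bigcup_{\chi(v)=t}\Big(z_v+\sum_{i=1}^j\{z_u: uv\in E,\ \chi(u)=t_i\}\Big),$$

where the sum is a Minkowski sum. The hull of a planar Minkowski sum has at most as many vertices as the hulls of its summands together, and it is computed by sorting. So the displayed set has a hull with $O(N)$ vertices, computable in $O(N\log N)$ time.

Different components of $\mathbb Q$ use different colors, so one more Minkowski sum gives the hull for $\mathbb Q$. A convex function is maximized at a hull vertex. Nonzero scores are at least $N^{-O(1)}$, so evaluating the candidates to $O(\log(N/\varepsilon))$ bits suffices. □

*Proof of (b).* Write $D=\kappa B$ and $\ell_a(C,D)=aC-(e^a-1)D$. Then $\ell_a\le f$, with equality at $a=\theta:=\ln(C/D)$. Taylor's formula gives

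$$f(C,D)-\ell_{(1-t)\theta}(C,D)=t^2\theta^2D\int_0^1(1-u)e^{\theta(1-tu)}\,du .$$

At $t=1$ this equals $f(C,D)$. If $\theta\le0$, the integral increases with $t$. If $\theta>0$, it is at most $e^\theta/2$ for $t\ge0$. At $t=1$ it is at least $e^\theta/(2+2\theta)$, because $(1-u)e^{-\theta u}\ge1-(1+\theta)u$. In both cases,

$$\ell_{(1-t)\theta}(C,D)\ge\big(1-t^2(1+|\theta|)\big)f(C,D)\qquad(0\le t\le1).\tag{3}$$

Let $S^*$ be optimal. We may assume that its score is positive. At $S^*$, put $\theta=\ln(C/D)$. Put $\theta'=\ln\frac{C_0-C}{C_0-D}$ for KULL and $\theta'=0$ for EBP. Then $\theta\neq0$ and $\theta\theta'\le0$. The exponentials of $\theta,\theta'$ are ratios of positive integers at most $(nW)^2$. Hence $\tau:=|\theta|+|\theta'|$ lies in $[e^{-L},L]$.

Let $(a,b)$ range over the rectangle $a=(1-t)\theta$, $b=(1-t')\theta'$, with $t,t'\in[0,\eta]$. Define

$$A(S)=\ell_a(C,D)+\ell_b(C_0-C,C_0-D).$$

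The second term vanishes for EBP. We have $A\le F$ everywhere, and (3) gives $A(S^*)\ge(1-\varepsilon)F(S^*)$. Also

$$A(S)=(a-b)\big(C-e^{\mu(a,b)}D\big)+\text{const},\qquad e^{\mu(a,b)}=\int_0^1e^{ua+(1-u)b}\,du .$$

So it suffices that Algorithm 1 tries one value of $\mu(a,b)$ from the rectangle.

The partial derivatives of $\mu$ are the means of $u$ and $1-u$ under the density proportional to $e^{(a-b)u}$ on $[0,1]$. With $x=|a-b|\le L$, the smaller mean is

$$\frac1x-\frac1{e^x-1}\ge\frac1{2+x}.$$

Thus the values of $\mu$ fill a subinterval of $[-\tau,\tau]$ of length at least $\eta\tau/(2+L)$. For the $j$ with $2^{j-1}<\tau\le2^j$, this is at least two grid spacings. The interval therefore contains a grid point, with room to round $e^\mu$ to $O(L+\log(1/\varepsilon))$ bits. The number of calls is $O(L^2/\eta)$. □

### A2. The construction behind the lower bounds

Let $T$ be an induced subgraph of $\mathbb Q$ such that no $|V_T|$ vertices of $\mathbb Q$ span more than $|E_T|$ edges. We use three choices: an edge, a shortest cycle, and a subtree of a forest. Call the vertices of $Z=V_{\mathbb Q}\setminus V_T$ *anchors*. For $t\in V_T$, let $h(t)$ be the number of anchors adjacent to $t$.

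Let $H$ be a graph with a homomorphism $\pi:H\to T$. Form $\mathbb G(H)$ from the disjoint union of $H$ and $\mathbb Q[Z]$ by joining $v\in V_H$ to the anchors adjacent to $\pi(v)$. Its size is linear in that of $H$. Put $h(v)=h(\pi(v))$, and extend $h$ to sets by summation.

Call $S\in\mathcal M(\mathbb Q)$ *tight* if $Z\subseteq S$ and $Y=S\setminus Z$ satisfies $h(Y)=h(V_T)$. A copy of $T$ in $H$ on which $\pi$ is an isomorphism gives a tight set, together with $Z$.

**Lemma 5.** *If $Z\subseteq S\in\mathcal M(\mathbb Q)$, then $h(Y)\ge h(V_T)$. If $S$ is tight, a copy of $\mathbb Q$ on $S$ has $|E_T|$ edges inside $Y$. It also uses all edges inside $Z$ and all edges between $Y$ and $Z$.*

*Proof.* The copy has $e(Z)+h(V_T)+|E_T|$ edges. At most $e(Z)$ of them lie in $Z$, at most $h(Y)$ join $Y$ to $Z$, and at most $|E_T|$ lie in $Y$. □

Some vertices of $H$ will be *special*, and each of these has a label in $\{1,\dots,K\}$. The next lemma controls copies whose vertices play unintended roles.

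**Lemma 6.** *Let $\mathbb Q$ be a forest and $T$ a subtree with $k\ge2$ leaves. Suppose the special vertices are those mapped to leaves of $T$, and each has degree one in $H$. Then a copy on a tight set spans a tree on $Y$ and has at most $k$ special vertices.*

*Proof.* By Lemma 5, the copy has $|Y|-1$ edges in $Y$. It is acyclic, so these edges form a tree.

Call $t\in V_T$ *anchored* if $h(t)>0$. Two vertices of $Y$ over the same anchored $t$ would close a cycle through an anchor. So there is at most one such vertex, and $h(Y)=h(V_T)$ forces exactly one. By Lemma 5, every anchor then has the same degree in the copy as in $\mathbb Q$.

Consequently, the number of degree-one vertices of the copy in $Y$ equals the number of degree-one vertices of $\mathbb Q$ in $T$. The latter are the unanchored leaves of $T$. A special vertex of $Y$ over an unanchored leaf has degree one in the copy, so the number of these vertices is at most the number of unanchored leaves. Each anchored leaf contributes exactly one more special vertex. □

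Fix $k\le s$. A set is *winning* if it is tight and has exactly $k$ special vertices, all with the same label.

**Lemma 7.** *There are constants $F_0>0$ and $0<\alpha\le1$ with the following property. Suppose every tight set has at most $k$ special vertices. Let the number $n$ of vertices of $\mathbb G(H)$ be large and at least $K$. In time $n\,\mathrm{polylog}\,n$, and without reading the edges of $H$, we can add $2s$ isolated vertices and assign positive integer attributes at most $n^8$ such that, for both scores:*

- *winning sets have score $n^3F_0+O(1)$;*
- *all other copies have score at most $n^3F_0(1-2\alpha/K^2)$.*

*In particular, if a winning set exists, every solution of $\mathrm{Scan}(\mathbb Q,\alpha/K^2)$ is winning.*

*Proof. Step 1: linear weights.* Give each anchor weight $\omega=(s+1)^3$. Give $v\in V_H$ weight $-(s+1)h(v)$, plus one if $v$ is special. Put

$$\Omega=|Z|(s+1)^3-(s+1)h(V_T)+k .$$

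A copy missing an anchor has weight at most $(|Z|-1)(s+1)^3+s<\Omega$. A copy containing $Z$ with $h(Y)>h(V_T)$ also has weight below $\Omega$. By Lemma 5, every copy therefore has weight at most $\Omega$. Equality holds exactly for tight sets with $k$ special vertices.

*Step 2: labels on a level curve.* Let $u=(s+1)^3+2$, $P=(su+\Omega,\,s)$ and $F_0=f(P)$. The ratio $q_0=u+\Omega/s$ is at least 2. For a small constant $\rho>0$, put

$$q_j=q_0+\rho j/K,\qquad P_j=\frac{F_0}{f(q_j,1)}\,(q_j,1).$$

Since $f$ is homogeneous of degree one, $f(P_j)=F_0$ and $\|P_j-P\|=O(\rho)$. Give $v$ the real attributes $(u+\omega_v,1)$, and add $(P_j-P)/k$ if $v$ is special with label $j$. For small $\rho$ these are positive, and the sums over all copies lie in a fixed compact part of $\{C>B>0\}$. On that region, $f$ increases with $C$.

A copy of weight at most $\Omega-1$ has EBP score at most $f(P-(1,0))+O(\rho)$. For small $\rho$, this is below $F_0$ by a positive constant.

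A copy of weight $\Omega$ with labels $j_1,\dots,j_k$ has attribute sum $\bar P=\frac1k\sum_iP_{j_i}$, or $\bar P=P$ if $k=0$. If it is winning, its score is $F_0$. Otherwise let $\theta>0$ be the logarithm of the ratio of the coordinates of $\bar P$. The function $a\mapsto\ell_a(P_j)$ has maximum $F_0$ at $\ln q_j$, and it is uniformly strongly concave for $a\ge0$. So for a constant $\alpha_1>0$,

$$f(\bar P)=\frac1k\sum_i\ell_\theta(P_{j_i})\le F_0-\frac{\alpha_1}{k}\sum_i(\theta-\ln q_{j_i})^2 .$$

Two of the labels differ, so the last sum is at least a positive constant times $K^{-2}$.

*Step 3: integrality and Kulldorff's score.* Multiply all attributes by $n^3$ and round to within one. The EBP scores are multiplied by $n^3$, up to an error $O(1)$. Add $2s$ isolated vertices with $c=d=n^8$. The earlier attributes sum to $O(n^4)$, so $\kappa=1+O(n^{-4})$.

We use the inequality $f(C,D)\le(C-D)^2/D$. Suppose a copy contains an added vertex. Then $|C-B|$ and $|C-\kappa B|$ are $O(n^4)$, while $B$ and $B_0-B$ are at least $n^8$. Both of its scores are thus $O(1)$. For any other copy, $f(C,\kappa B)=f(C,B)+O(1/n)$, and the second term of $F_{KULL}$ is $O(n^{-2})$.

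The gap from Step 2 is now at least a constant times $n^3/K^2\ge n$, which absorbs all these errors. □

In the reductions below, we inspect the returned set and answer yes only if it exhibits the triangle or clique being sought. Repeating each call a logarithmic number of times makes the total error small.

### A3. Proof of Theorem 2

Let $\Gamma$ be a triangle instance. By taking three copies of its vertex set, we may assume that it is tripartite, with parts $V_1,V_2,V_3$.

*Forests.* A forest that is not a star forest contains a four-vertex path $T=t_0t_1t_2t_3$. Identify $V_3$ with the labels $\{1,\dots,K\}$. Start $H$ with $\Gamma[V_1\cup V_2]$, mapping $V_1$ to $t_1$ and $V_2$ to $t_2$. For each edge $vj$ of $\Gamma$ with $j\in V_3$, attach to $v$ a new special vertex labeled $j$. Map it to $t_0$ if $v\in V_1$, and to $t_3$ otherwise. Add $K$ isolated vertices over $t_1$, so that $n\ge K$. Lemmas 6 and 7 apply with $k=2$.

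A triangle gives a winning set. Conversely, in a winning set, $Y$ spans a four-vertex tree with two special leaves of the same label $j$. No vertex has two special neighbors with the same label. The leaves are therefore attached to the two other vertices of $Y$, one to each. Those two vertices are adjacent, and they form a triangle with $j$.

The instance has size linear in $\Gamma$, and $N^{-3}\le\alpha/K^2$ for large $N$.

*Shapes with a cycle.* Let $T$ be a shortest cycle, of length $g$. Form $H$ from $\Gamma$ by replacing each edge between $V_3$ and $V_1$ with its own path of length $g-2$. Then $H$ maps to $T$. Make the inner vertices of these paths special, and take $K=1$ and $k=g-3$.

In a tight set, the copy has $g$ edges on the $g$ vertices of $Y$. These form a $g$-cycle, since $\mathbb Q$ has girth $g$. If $g=3$, this is a triangle of $\Gamma$. If $g>3$ and the cycle has a special vertex, it contains a whole replacement path. Its one remaining vertex is adjacent to both ends of that path, so it lies in $V_2$.

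Thus tight sets have at most $k$ special vertices, and winning sets exhibit triangles. Every triangle gives a winning set. Apply Lemma 7 with the constant accuracy $\alpha$. □

### A4. Proof of Theorem 3

Suppose an algorithm as in the statement exists.

*Proof of (a).* Let $\Gamma$ have $\nu$ vertices in each part. Split $V_3$ into groups of at most $K=\lfloor\sqrt\alpha\,\nu^\gamma\rfloor$ vertices. Apply the forest construction of A3 to each group, padding $H$ with $\nu^2$ isolated vertices over $t_1$. Then $\nu^2\le N=O(\nu^2)$, so $N^{-\gamma}\le\alpha/K^2$.

There are $O(\nu^{1-\gamma})$ groups. Up to logarithmic factors, the total time is $\nu^{3-2\beta}+\nu^{3-\gamma}$. This contradicts the BMM hypothesis. □

*Proof of (b).* Let $T$ be a $k$-spider in $\mathbb Q$, with $k=\binom r2$ and legs indexed by the pairs $i<i'$ in $\{1,\dots,r\}$. We seek a $(2r-2)$-clique in a 3-uniform hypergraph on $\nu$ vertices.

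Split the $(r-2)$-tuples of vertices into groups of at most $K=\lfloor\sqrt\alpha\,\nu^{r\gamma/2}\rfloor\le\nu^{r-2}$ tuples. For one group, use its tuples as labels and build $H$ from three kinds of vertices.

- There is a *middle* vertex $(i,i',v,v')$ for each leg $(i,i')$ and each pair of distinct hypergraph vertices $v,v'$.
- There is a *center* for each $r$-tuple $y$ of distinct vertices that forms a clique. It is adjacent to the $k$ middles $(i,i',y_i,y_{i'})$.
- The middle $(i,i',v,v')$ gets a new special neighbor labeled $x$ whenever $v$, $v'$ and the entries of $x$ are $r$ distinct vertices forming a clique.

These map to $T$ in the evident way. Add $\nu^r$ isolated vertices over the center of $T$. Then $\nu^r\le N=O(\nu^r)$, so $N^{-\gamma}\le\alpha/K^2$. Lemmas 6 and 7 apply.

The tuples $y$ and $x$ together form a $(2r-2)$-clique exactly when $y$ is a center and all of its middles have a special neighbor labeled $x$. Indeed, each triple lies either within $y$ or within $x\cup\{y_i,y_{i'}\}$ for some leg. So such a clique gives a winning set.

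Conversely, in a winning set, $Y$ spans a tree on $2k+1$ vertices with $k$ special leaves of a common label $x$. These leaves are attached to $k$ distinct middles. Deleting the leaves gives a tree on those middles and one more vertex. Middles are pairwise nonadjacent, so that vertex is adjacent to all $k$ of them. It is therefore a center $y$, and these are all of its middles. Hence $y$ and $x$ form a clique.

There are $O(\nu^{r-2-r\gamma/2})$ groups. Up to logarithmic factors, the total time is $\nu^{2r-2-r\beta}+\nu^{2r-2-r\gamma/2}$. This contradicts the Hyperclique hypothesis. □

### A5. Proof of Theorem 4

Let $T$ be an edge of $\mathbb Q$, let $k=2$, and put $K=\lfloor\sqrt{\alpha/\varepsilon}\rfloor$. The graph $H_0$ has vertices $a_1,\dots,a_K$ over one end of $T$ and $b_1,\dots,b_K$ over the other. Its edges are the pairs $a_ib_{i'}$ with $i\ne i'$. All its vertices are special and are labeled by their indices. For $j\ge1$, let $H_j=H_0+a_jb_j$.

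Lemma 7 assigns the same attributes to all graphs $\mathbb G_j=\mathbb G(H_j)$. By Lemma 5, the set $Y$ of a tight set is an edge. So for $j\ge1$, the only winning set of $\mathbb G_j$ is $Z\cup\{a_j,b_j\}$, and the algorithm must output it.

Fix an oracle for $\mathbb G_0$. Let the oracle for $\mathbb G_j$ give the same answer whenever that answer is still optimal. Suppose the two answers differ on a query $\mathbf w$. Then some copy that uses the edge $a_jb_j$ is strictly heavier than every copy in $\mathbb G_0$.

For all but at most $s$ indices $i$, neither $a_i$ nor $b_i$ lies in this copy. For such an $i$, replacing $a_j$ by $a_i$ gives a copy in $\mathbb G_0$, so $w(a_j)>w(a_i)$. Thus $w(a_j)$ strictly exceeds all but at most $s$ of the $K$ values $w(a_i)$. At most $s$ indices $j$ have this property.

Now fix the random bits of an algorithm making at most $R$ calls, and run it with the oracle for $\mathbb G_0$. For all but $sR$ indices $j$, its run on $\mathbb G_j$ is identical. The common output is correct for at most one of them. For uniformly random $j$, the success probability is therefore at most $(sR+1)/K$. Hence $R\ge(2K/3-1)/s$. □

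### A6. Proof of Corollary 4.1

For the upper bound, let $\theta_i$ be the log-ratio of stream $i$ at an optimal set. Either $\theta_i=0$ or $e^{-L}\le|\theta_i|\le L$. A signed geometric grid of $O(L/\eta)$ values, together with zero, contains some $a_i$ between $(1-\eta)\theta_i$ and $\theta_i$. Query the weights $\sum_i\ell_{a_i}(c^i_v,d^i_v)$ for all $p$-tuples of grid values, and apply (3) to each stream.

For the lower bounds, write each label as $p$ digits in base $K'=\lceil K^{1/p}\rceil$. Define stream $i$ by Lemma 7, with the $i$-th digit as the label. A winning set scores $n^3F_0+O(1)$ in every stream. Any other copy scores at most that in every stream, and at most $n^3F_0(1-2\alpha/K'^2)$ in one of them. So accuracy $\alpha/(pK'^2)$, which is of order $K^{-2/p}$, identifies winning sets. The proofs in A4 and A5 then apply after adjusting the constant in the choice of $K$. □
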